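# Sensitivity analysis of smooth parametric weak vector equilibrium problems beyond Robinson metric regularity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Implicit multifunction; Gap function; Error bound; Parametric weak vector equilibrium problem; Proto-differentiability

**Abstract.** We study the solution mapping of a parametric weak vector equilibrium problem with finite dimensional decisions and parameters and an arbitrary solid ordering cone. For a C² bifunction vanishing on the diagonal and C² inequality constraints satisfying the Mangasarian–Fromovitz condition, we introduce an explicit quadratic equilibrium problem. If the data are convex, its solutions form the proto-derivative of the solution mapping under either of two conditions on derivatives at the reference point. No metric regularity and no uniqueness of multipliers is assumed. For convex C³ data with finite dimensional values, the formula holds, after almost every affine perturbation, at all solutions where Slater's condition holds. For nonconvex problems with locally bounded feasible sets and sharp or nondegenerate contact points, we characterize when the quadratic formula holds and when the linear formula of Li and Li holds. Their theorem is recovered as a special case.

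## 1. Introduction

This paper concerns the parametric weak vector equilibrium problem (PWVEP) of finding $x\in K(p)$ with
$$f(x,y,p)\notin-\operatorname{int}C,\qquad\forall y\in K(p).$$
Here $X$ and $\Lambda$ are finite dimensional Euclidean spaces, $Z$ is a real Banach space, and $C\ne Z$ is a closed convex cone with nonempty interior. The mapping $f:X\times X\times\Lambda\to Z$ is continuous, and $K:\Lambda\rightrightarrows X$ has a closed graph. The solution set is denoted by $S(p)$. We write $z=(p,x)$ for points and $h=(q,u)$ for directions, and we fix $\hat z=(\hat p,\hat x)\in\operatorname{gph}S$.

Li and Li [12, Theorem 3.1] gave conditions under which $S$ is proto-differentiable at $\hat z$ and
$$DS(\hat z)(q)=\{u\in DK(\hat z)(q)\mid\nabla f(\hat x,y,\hat p)(u,v,q)\notin-\operatorname{int}C,\ \forall y\in\Omega_0,\ v\in DK(\hat p,y)(q)\},\tag{1}$$
where $\Omega_0=\{y\in K(\hat p)\mid f(\hat x,y,\hat p)=0\}$. Their conditions include the absence of critical directions at the points of $\Omega_0$, a minimality property, a domination property, and Robinson metric regularity of $S$ with respect to a gap function.

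Later work has treated derivatives of higher order. Anh [1] studied second-order contingent derivatives for equilibrium problems using directional metric subregularity. Bao, Khanh and Tung [3] studied quasi-contingent derivatives using Hölder metric subregularity. In vector optimization, Luc, Soleimani-damaneh and Zamani [13] differentiated the solution mapping under an injectivity condition, and Bao and Cao [2] obtained second-order formulas under an assumed value-to-decision error bound. Uderzo [19] estimated tangent cones to strong vector equilibria under an error bound. Gebken, Peitz and Dellnitz [7] examined tangent cones to unconstrained Pareto critical sets. For scalar variational inequalities, formulas involving second derivatives of the constraints are well developed, also for nonunique multipliers [9,11,14,15].

Weakening the hypotheses of (1) cannot be enough. If $f(x,x,p)=0$, then (1) is false for a large class of strongly monotone problems (Remark 3.3). We therefore look for the correct formula, and for conditions on the data that imply it. Our method is to divide the gap by $\|y-x\|$, to find the directions along which this quotient vanishes to first order, and then to prove an error bound for it. Only first-order derivatives of $S$ are considered.

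In Section 2 we prove two theorems on implicit multifunctions. The first is an elementary transfer principle. The second is an error bound for a vector stationarity system under the Mangasarian–Fromovitz condition and either of two pointwise conditions, (R1) and (R2).

In Section 3 we first extend [12, Theorem 3.1]. Theorem 3.1 removes the minimality and domination assumptions, allows nondegenerate critical directions, and replaces Robinson metric regularity by a necessary and sufficient condition. The main result, Theorem 3.2, gives the quadratic formula for C² problems with $f(x,x,p)=0$. In the convex case it needs only the Mangasarian–Fromovitz condition and (R1) or (R2). The nonconvex case needs further conditions at the contact points. Theorem 3.3 shows that, for convex C³ problems with $\dim Z<\infty$, the formula generically holds at every solution where Slater's condition holds.

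## 2. Two theorems on implicit multifunctions

We say that $(t_n,z_n)$ *has direction* $h$ if $t_n\downarrow0$, $z_n\in\operatorname{gph}K$ and $(z_n-\hat z)/t_n\to h$. Statements about sequences are understood for large $n$.

**Definition 2.1.** (See [16].) The graph of the contingent derivative $DS(\hat z)$ is the contingent cone $\limsup_{t\downarrow0}(\operatorname{gph}S-\hat z)/t$. The mapping $S$ is *proto-differentiable* at $\hat z$ if this cone equals the adjacent cone $\liminf_{t\downarrow0}(\operatorname{gph}S-\hat z)/t$. The same terms apply to $K$. We call $K$ *semi-differentiable* at $(p,y)$ if, for all $v\in DK(p,y)(q)$, $t_n\downarrow0$ and $q_n\to q$, there are $v_n\to v$ with $y+t_nv_n\in K(p+t_nq_n)$.

**Definition 2.2.** Let $\rho:\operatorname{gph}K\to[0,\infty]$ vanish on $\operatorname{gph}S$. We call $S$ *$\rho$-regular* at $\hat z$ if $d(z_n,\operatorname{gph}S)=o(t_n)$ whenever $(t_n,z_n)$ has a direction and $\rho(z_n)=o(t_n)$.

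Any local estimate $d(x,S(p))\le\mu\rho(p,x)$ implies $\rho$-regularity.

**Theorem 2.1.** *Let $\rho$ be as above, and let $\mathcal T\subset\Lambda\times X$ have the following properties.*

(a) *If $(t_n,z_n)$ has direction $h$ and $\rho(z_n)=o(t_n)$, then $h\in\mathcal T$.*

(b) *For all $h\in\mathcal T$ and $t_n\downarrow0$ there are $z_n$ such that $(t_n,z_n)$ has direction $h$ and $\rho(z_n)=o(t_n)$.*

*Then $\operatorname{gph}DS(\hat z)\subset\mathcal T$. Moreover, $S$ is proto-differentiable at $\hat z$ with $\operatorname{gph}DS(\hat z)=\mathcal T$ if and only if $S$ is $\rho$-regular at $\hat z$.*

**Proof.** The inclusion follows from (a). If $S$ is $\rho$-regular, the points in (b) can be moved into $\operatorname{gph}S$ by $o(t_n)$, so $\mathcal T$ lies in the adjacent cone. Conversely, suppose that $\mathcal T$ is the adjacent cone. If $(t_n,z_n)$ has direction $h$ and $\rho(z_n)=o(t_n)$, then $h\in\mathcal T$ by (a). Hence $d(z_n,\operatorname{gph}S)\le d(\hat z+t_nh,\operatorname{gph}S)+o(t_n)=o(t_n)$. □

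Fix $e\in\operatorname{int}C$, let $C^*$ be the positive dual cone, and put
$$B=\{\xi\in C^*\mid\langle\xi,e\rangle=1\},\qquad\sigma(c)=\max_{\xi\in B}\langle\xi,c\rangle .$$
The set $B$ is nonempty, convex and weak\* compact, and $\sigma$ is the scalarizing function of [8]. It is sublinear and Lipschitz, with $\{\sigma<0\}=-\operatorname{int}C$ and $\{\sigma\le0\}=-C$.

When we extract a subsequence with "$\xi_n\to\xi$" in $B$, we take a weak\* cluster point $\xi$ and a subsequence converging to it on the finite dimensional subspace spanned by the relevant derivatives of the data at the limit point.

For the rest of this section let
$$K(p)=\{x\mid g_i(p,x)\le0,\ i=1,\dots,l\},\qquad g\in C^2.\tag{2}$$
Put $G(z)=\nabla_xg(z)$, with rows $G_i(z)$. For $z\in\operatorname{gph}K$ put
$$I(z)=\{i\mid g_i(z)=0\},\quad I(z,h)=\{i\in I(z)\mid\nabla g_i(z)h=0\},\quad N(z)=\{\lambda\in\mathbb R^l_+\mid\langle\lambda,g(z)\rangle=0\}.$$
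The Mangasarian–Fromovitz condition (MFCQ) holds at $z$ if some $d^\circ$ satisfies $G_i(z)d^\circ<0$ for all $i\in I(z)$. Near such a point, a constraint violation of size $\varepsilon$ is removed by a shift of size $O(\varepsilon)$ along $(0,d^\circ)$. This gives two standard facts (see [4]).

- **(F1)** $K$ is semi-differentiable at $z$, and $\operatorname{gph}DK(z)=\{h\mid\nabla g_i(z)h\le0,\ i\in I(z)\}$.
- **(F2)** If $h\in\operatorname{gph}DK(z)$ and $\nabla g_i(z)w+\nabla^2g_i(z)[h]^2\le0$ for $i\in I(z,h)$, then $\operatorname{gph}K$ contains points $z+th+\frac12t^2w+o(t^2)$ for all small $t>0$.

Let $F$ be a C¹ mapping from $\Lambda\times X$ to the linear operators $X\to Z$. For $z\in\operatorname{gph}K$ define
$$H(z,\xi,\lambda)=F(z)^*\xi+G(z)^*\lambda,\qquad r(z)=\min\{\|H(z,\xi,\lambda)\|\mid\xi\in B,\ \lambda\in N(z)\}.$$
The minimum is attained, because $H(z,B,N(z))$ is the sum of a compact convex set and a finitely generated cone. The function $r$ is a constrained version of the criticality measure of [6]. Put
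$$\Sigma=\{z\in\operatorname{gph}K\mid r(z)=0\},\qquad M=\{(\xi,\lambda)\in B\times N(\hat z)\mid H(\hat z,\xi,\lambda)=0\},$$
$$D(\lambda)=\{d\in X\mid F(\hat z)d\in-C,\ \lambda_iG_i(\hat z)d=0\text{ for all }i\}.$$

The next lemma uses the selection of multipliers by a linear program, which is familiar from the scalar theory [4,9,14].

**Lemma 2.1.** *Let MFCQ hold at $z\in\operatorname{gph}K$. Let $\xi\in B$, $\lambda\in N(z)$ and $h\in\operatorname{gph}DK(z)$ satisfy $\langle\lambda,\nabla g(z)h\rangle=0$. Then there are $\lambda'\in N(z)$ with $\nabla g(z)^*\lambda'=\nabla g(z)^*\lambda$ and points $z_t=z+th+o(t)\in\operatorname{gph}K$ such that*
$$r(z_t)\le\|H(z,\xi,\lambda)+t\nabla_zH(z,\xi,\lambda')h\|+o(t).$$

**Proof.** The polyhedron $\{\lambda'\in N(z)\mid\nabla g(z)^*\lambda'=\nabla g(z)^*\lambda\}$ is nonempty, and it is bounded by MFCQ. Let $\lambda'$ maximize $\langle\lambda',\nabla^2g(z)[h]^2\rangle$ on it. Linear programming duality gives $w$ such that $\nabla g_i(z)w+\nabla^2g_i(z)[h]^2\le0$ for $i\in I(z)$, with equality if $\lambda'_i>0$. Since also $\langle\lambda',\nabla g(z)h\rangle=0$, the points $(p_t,\tilde x_t)$ given by (F2) satisfy $\langle\lambda',g(p_t,\tilde x_t)\rangle=o(t^2)$.

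Let $x_t$ minimize $-\langle\lambda',g(p_t,y)\rangle+\|y-\tilde x_t\|^2$ over $y\in K(p_t)$, and put $z_t=(p_t,x_t)$. Both terms are nonnegative, so comparison with $y=\tilde x_t$ gives $x_t-\tilde x_t=o(t)$. MFCQ holds at $z_t$. Hence there is $\lambda_t\in N(z_t)$ with
$$G(z_t)^*\lambda_t=G(z_t)^*\lambda'-2(x_t-\tilde x_t).$$
Thus $r(z_t)\le\|H(z_t,\xi,\lambda')\|+o(t)$. It remains to expand in $t$ and use $H(z,\xi,\lambda')=H(z,\xi,\lambda)$. □

**Theorem 2.2.** *Let $\hat z\in\Sigma$ satisfy MFCQ and one of the following conditions.*

**(R1)** *$\langle d,\nabla_xH(\hat z,\xi,\lambda)d\rangle>0$ for all $(\xi,\lambda)\in M$ and $d\in D(\lambda)\setminus\{0\}$.*

**(R2)** *The full gradients $\nabla g_i(\hat z)$, $i\in I(\hat z)$, are linearly independent. For all $(\xi,\lambda)\in M$ and $d\in D(\lambda)\setminus\{0\}$ there is $h$, annihilated by these gradients, with $\langle d,\nabla_zH(\hat z,\xi,\lambda)h\rangle\ne0$.*

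*Then there is $\mu>0$ such that $d(z,\Sigma)\le\mu r(z)$ for all $z\in\operatorname{gph}K$ near $\hat z$.*

**Proof.** We follow the variational approach to error bounds of [5,10]. Let $U$ be the intersection of $\operatorname{gph}K$ with a small closed ball about $\hat z$. Pairing $H$ with $d^\circ$ gives a constant $\kappa$ such that
$$\|\lambda\|\le\kappa(1+\|H(z,\xi,\lambda)\|),\qquad z\in U,\ \xi\in B,\ \lambda\in N(z).\tag{3}$$
In particular, $M$ is weak\* compact and $r$ is lower semicontinuous on $U$.

Suppose that $r(z)>0$. Let $(\xi,\lambda)$ be any pair attaining $r(z)$, and put $d=-H(z,\xi,\lambda)/r(z)$. By the projection theorem, $\langle d,H(z,\xi',\lambda')\rangle\le-r(z)$ on $B\times N(z)$, with equality at $(\xi,\lambda)$. Since $N(z)$ is a cone, it follows that
$$\sigma(F(z)d)\le-r(z),\qquad G_i(z)d\le0\ \ (i\in I(z)),\qquad\lambda_iG_i(z)d=0\ \ \text{for all }i.\tag{4}$$

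If the theorem fails, there are $z_n^0\to\hat z$ in $\operatorname{gph}K$ with $d(z_n^0,\Sigma)>n\,r(z^0_n)$. Let $z_n$ minimize $r+\frac1n\|\cdot-z_n^0\|$ on $U$. Then
$$\|z_n-z_n^0\|\le n\,r(z_n^0)<d(z_n^0,\Sigma)\le\|z^0_n-\hat z\|.$$
Hence $z_n\to\hat z$, $0<r(z_n)\to0$, and
$$r(z)\ge r(z_n)-\tfrac1n\|z-z_n\|,\qquad z\in U.\tag{5}$$
Let $(\xi_n,\lambda_n)$ attain $r(z_n)$, and let $d_n$ be the corresponding unit vector in (4). We may assume that $d_n\to d$ and $\xi_n\to\xi$.

Take any $h_n\in\operatorname{gph}DK(z_n)$ with $\langle\lambda_n,\nabla g(z_n)h_n\rangle=0$. Apply Lemma 2.1 at $z_n$, differentiate the norm, and use (5). This gives $\lambda_n'$ such that
$$\langle d_n,\nabla_zH(z_n,\xi_n,\lambda_n')h_n\rangle\le\|h_n\|/n.\tag{6}$$
The pair $(\xi_n,\lambda'_n)$ also attains $r(z_n)$. By (3) and (4), the sequences $\lambda_n$ and $\lambda_n'$ are bounded, and each of their cluster points $\lambda$ satisfies $(\xi,\lambda)\in M$ and $d\in D(\lambda)$.

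Under (R1), take $h_n=(0,d_n)$, which is allowed by (4). Passing to the limit in (6) along a subsequence contradicts (R1).

Under (R2), linear independence forces $\lambda_n'=\lambda_n$, and we may assume that $\lambda_n\to\lambda$. Choose $h$ as in (R2), with $\langle d,\nabla_zH(\hat z,\xi,\lambda)h\rangle>0$. Let $h_n$ be its projection onto $\bigcap_{i\in I(\hat z)}\ker\nabla g_i(z_n)$. Then $h_n\to h$, and (6) again gives a contradiction. □

**Remark 2.1.** Condition (R1) holds if the functions $g_i(\hat p,\cdot)$ are convex and $F(\hat p,\cdot)^*\xi$ is strongly monotone for each $\xi\in B$. Neither (R1) nor (R2) requires unique multipliers, strict complementarity, or any smoothness or polyhedrality of $C$.

## 3. Sensitivity analysis of the solution mapping of the PWVEP

We first treat the linear formula, then the quadratic one, and finally the generic case. For $z\in\operatorname{gph}K$ we use the two gap functions
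$$\varphi(z)=\sup_{y\in K(p)}[-\sigma(f(x,y,p))]_+,\qquad\psi(z)=\sup_{y\in K(p)\setminus\{x\}}\frac{[-\sigma(f(x,y,p))]_+}{\|y-x\|},$$
where $\psi(z)=0$ if $K(p)=\{x\}$. Both vanish on $\operatorname{gph}S$.

The *contact points* are the elements of $\Omega=\{y\in K(\hat p)\mid\sigma(f(\hat x,y,\hat p))=0\}$. For $y\in\Omega$ put
$$B_y=\{\xi\in B\mid\langle\xi,f(\hat x,y,\hat p)\rangle=0\},\qquad\sigma_y(c)=\max_{\xi\in B_y}\langle\xi,c\rangle .$$
Then $\sigma_y$ is the directional derivative of $\sigma$ at $f(\hat x,y,\hat p)$. When $f$ is differentiable at the points $(\hat x,y,\hat p)$, define
$$\ell_y(h)=\inf_{v\in DK(\hat p,y)(q)}\sigma_y\big(\nabla f(\hat x,y,\hat p)(u,v,q)\big),\qquad\mathcal L=\{h\in\operatorname{gph}DK(\hat z)\mid\ell_y(h)\ge0,\ \forall y\in\Omega\}.$$
If $\Omega=\Omega_0$, then $\mathcal L$ is the graph of the right-hand side of (1).

When $K$ has the form (2), put $L_{\xi\lambda}(x,y,p)=\langle\xi,f(x,y,p)\rangle+\langle\lambda,g(p,y)\rangle$ and
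$$M_y=\{(\xi,\lambda)\in B_y\times N(\hat p,y)\mid\nabla_yL_{\xi\lambda}(\hat x,y,\hat p)=0\}.$$
We shall often use the inequality
$$\sigma(f(x,y,p))\ge L_{\xi\lambda}(x,y,p),\qquad y\in K(p),\ \xi\in B,\ \lambda\ge0.\tag{7}$$

**Definition 3.1.** A *critical direction* at $y\in\Omega$ is a nonzero $d\in DK(\hat p,y)(0)$ with $\sigma_y(\nabla_yf(\hat x,y,\hat p)d)\le0$.

The point $y$ is *sharp* if $f$ is Fréchet differentiable at $(\hat x,y,\hat p)$, $K$ is semi-differentiable at $(\hat p,y)$, and there is no critical direction.

The point $y$ is *nondegenerate* if $f$ is C² near $(\hat x,y,\hat p)$, $K$ has the form (2) with MFCQ at $(\hat p,y)$, and $\nabla^2_{yy}L_{\xi\lambda}(\hat x,y,\hat p)[d]^2>0$ for all $(\xi,\lambda)\in M_y$ and all critical directions $d$.

Our assumption for problems without convexity is the following.

**(N)** $K$ is locally bounded at $\hat p$, and every contact point is sharp or nondegenerate.

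**Lemma 3.1.** *Let $B'\subset B$ be nonempty, convex and weak\* compact, with support function $\sigma'$. Let $A:X\to Z$ and $\Gamma:X\to\mathbb R^j$ be linear, with $\Gamma d^\circ<0$ for some $d^\circ$. Then for $c\in Z$ and $b\in\mathbb R^j$,*
$$\inf_{\Gamma d+b\le0}\sigma'(Ad+c)=\max\{\langle\xi,c\rangle+\langle\lambda,b\rangle\mid\xi\in B',\ \lambda\ge0,\ A^*\xi+\Gamma^*\lambda=0\},$$
*where $\max\emptyset=-\infty$. The infimum is unchanged if the constraints are made strict.*

**Proof.** Slater's condition holds. It gives the last assertion, and by Lagrange duality the infimum equals
$$\sup_{\lambda\ge0}\ \inf_d\ \max_{\xi\in B'}\big(\langle\xi,Ad+c\rangle+\langle\lambda,\Gamma d+b\rangle\big).$$
The minimax theorem interchanges the two inner operations. The resulting set of multipliers is weak\* compact, since $\Gamma d^\circ<0$. □

**Proposition 3.1.** *Assume (N), and let $(t_n,z_n)$ have direction $h$.*

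(a) *If $y_n\in K(p_n)$, $y_n\to y$ and $\sigma(f(x_n,y_n,p_n))\le-\varepsilon t_n$ for some $\varepsilon\ge0$, then $y\in\Omega$ and $\ell_y(h)\le-\varepsilon$.*

(b) *$\varphi(z_n)=o(t_n)$ if and only if $h\in\mathcal L$.*

**Proof.** If $y\in\Omega$ and $v_n\to v$, the chain rule gives
$$\sigma(f(x_n,y+t_nv_n,p_n))=t_n\sigma_y\big(\nabla f(\hat x,y,\hat p)(u,v,q)\big)+o(t_n).\tag{8}$$

(a) Closedness of $\operatorname{gph}K$, continuity of $f$ and $\hat x\in S(\hat p)$ give $y\in\Omega$. If $(y_n-y)/t_n$ has a bounded subsequence, the assertion follows from (8).

Otherwise $s_n=\|y_n-y\|$ satisfies $t_n=o(s_n)$, and we may assume that $(y_n-y)/s_n\to d$. The expansion (8), with $s_n$ in place of $t_n$, shows that $d$ is critical. Hence $y$ is nondegenerate. For every $(\xi,\lambda)\in M_y$, inequality (7) gives
$$-\varepsilon t_n\ge L_{\xi\lambda}(x_n,y_n,p_n)=L_{\xi\lambda}(\hat x,y_n,\hat p)+t_n\nabla L_{\xi\lambda}(\hat x,y,\hat p)(u,0,q)+o(t_n).$$
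Here $L_{\xi\lambda}(\hat x,y_n,\hat p)=\frac12s_n^2\nabla^2_{yy}L_{\xi\lambda}(\hat x,y,\hat p)[d]^2+o(s_n^2)\ge0$. Thus $\nabla L_{\xi\lambda}(\hat x,y,\hat p)(u,0,q)\le-\varepsilon$. This proves (a), because (F1) and Lemma 3.1 yield
$$\ell_y(h)=\max_{(\xi,\lambda)\in M_y}\nabla L_{\xi\lambda}(\hat x,y,\hat p)(u,0,q).\tag{9}$$

(b) If $\varphi(z_n)=o(t_n)$, semi-differentiability of $K$ and (8) give $\ell_y(h)\ge0$ for all $y\in\Omega$. If $\varphi(z_n)\ne o(t_n)$, local boundedness provides a subsequence as in (a) with $\varepsilon>0$, so $h\notin\mathcal L$. □

**Theorem 3.1.** *Assume (N), and let $K$ be proto-differentiable at $\hat z$. Then $S$ is proto-differentiable at $\hat z$ with $\operatorname{gph}DS(\hat z)=\mathcal L$ if and only if $S$ is $\varphi$-regular at $\hat z$.*

**Proof.** Proposition 3.1(b) and proto-differentiability of $K$ verify the hypotheses of Theorem 2.1. □

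**Remark 3.1.** Theorem 3.1 contains [12, Theorem 3.1]. We read that theorem as including two assumptions used in its proof: continuity of $f$, and proto-differentiability of $K$ at $(\hat p,y)$ for all $y\in\Omega_0$.

In [12], $K$ has a compact graph and is Lipschitz around $\hat p$. This forces $\dim\Lambda<\infty$ and makes $K$ semi-differentiable at those points. The minimality assumption of [12, Proposition 3.4] says that $\Omega=\Omega_0$. Conditions (5) and (12) of [12] then say that no contact point has a critical direction. So (N) holds.

Let $V(z)$ be the set of weakly minimal points of $f(x,K(p),p)\cup\{0\}$. For $z$ near $\hat z$, the domination assumption of [12, Proposition 3.5] gives some $c\in V(z)\cap(-\tilde C)$, where $\tilde C\subset\operatorname{int}C\cup\{0\}$ is a fixed closed cone. Since $\dim Z<\infty$ in [12], we have $\|c\|\le-\kappa\sigma(c)$ on $-\tilde C$ for some $\kappa$. Hence $d(0,V(z))\le\kappa\varphi(z)$. The Robinson estimate $d(x,S(p))\le\mu\,d(0,V(z))$ assumed in [12] therefore implies $\varphi$-regularity.

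We now turn to the quadratic formula, under the following assumption.

**(E)** $f$ is C², $f(x,x,p)=0$ for all $(x,p)$, and $K$ has the form (2) with MFCQ at $\hat z$.

The problem is called *convex* if all the functions $g_i(p,\cdot)$ and $\langle\xi,f(x,\cdot,p)\rangle$, $\xi\in B$, are convex. We apply Section 2 with
$$F(z)=\nabla_yf(x,x,p),$$
and abbreviate $A=F(\hat z)$, $G=G(\hat z)$ and $I=I(\hat z)$. Then $\hat x\in\Omega$ and $M=M_{\hat x}$. Unless a point is indicated, derivatives of functions of $(x,y,p)$ are taken at $(\hat x,\hat x,\hat p)$. Put
$$M(h)=\{(\xi,\lambda)\in M\mid\lambda_i=0\text{ for }i\notin I(\hat z,h)\}.$$

**Definition 3.2.** The set $\mathcal Q$ consists of those $h=(q,u)\in\operatorname{gph}DK(\hat z)$ for which some $w\in\Lambda\times X$ has the following two properties.

**(Q1)** $a_i:=-\nabla g_i(\hat z)w-\nabla^2g_i(\hat z)[h]^2\ge0$ for all $i\in I(\hat z,h)$.

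**(Q2)** For every $v\in DK(\hat z)(q)$ with $A(v-u)\in-C$, there is $(\xi,\lambda)\in M(h)$ such that
$$\nabla^2L_{\xi\lambda}[(u,v,q)]^2+\langle\lambda,\nabla g(\hat z)w\rangle\ge0.\tag{10}$$

Taking $v=u$ shows that $M(h)\ne\emptyset$ for $h\in\mathcal Q$. We set $a_i=0$ for $i\notin I(\hat z,h)$.

The mapping $\Phi(x,y,p)=(f(x,y,p),\,g(p,y)-g(p,x))$ vanishes for $y=x$. Hence, as $z\to\hat z$ and $\delta\to0$,
$$\Phi(x,x+\delta,p)=(F(z)\delta,G(z)\delta)+\tfrac12\nabla^2_{yy}\Phi[\delta]^2+o(\|\delta\|^2).\tag{11}$$
Expanding $F(z)$ and $G(z)$ gives
$$\Phi(x,x+\delta,p)=(A\delta,G\delta)+\tfrac12R(z-\hat z,\delta)+o(\|z-\hat z\|\|\delta\|+\|\delta\|^2),\tag{12}$$
where
$$R(h,d)=(R^f,R^g)(h,d)=2\big((\nabla F(\hat z)h)d,(\nabla G(\hat z)h)d\big)+\nabla^2_{yy}\Phi[d]^2.$$
By uniqueness of Taylor expansions, $R(h,v-u)=\nabla^2\Phi[(u,v,q)]^2$. Put
$$\Theta_{\xi\lambda}(h,d)=\langle(\xi,\lambda),R(h,d)\rangle=2\langle d,\nabla_zH(\hat z,\xi,\lambda)h\rangle+\nabla^2_{yy}L_{\xi\lambda}[d]^2 .$$
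Then (10) is the same as
$$\Theta_{\xi\lambda}(h,v-u)\ge\langle\lambda,a\rangle.\tag{13}$$
Moreover, for $(\xi,\lambda)\in M$,
$$L_{\xi\lambda}(x,x+\delta,p)=\langle\lambda,g(z)\rangle+\tfrac12\Theta_{\xi\lambda}(z-\hat z,\delta)+o(\|z-\hat z\|\|\delta\|+\|\delta\|^2).\tag{14}$$

**Remark 3.2.** If $g$ is affine, or if the active gradients $\nabla g_i(\hat z)$ are linearly independent, some $w$ gives $a=0$. By (13) this is the best choice, so $w$ disappears from Definition 3.2.

**Proposition 3.2.** *Assume (E). If $(t_n,z_n)$ has direction $h$ and $\psi(z_n)=o(t_n)$, then $h\in\mathcal Q$.*

**Proof.** Put $J=I(\hat z,h)$, $a^n=-2g_J(z_n)/t_n^2\ge0$ and $w_n=2(z_n-\hat z-t_nh)/t_n^2$. Taylor's formula gives
$$a^n+\nabla g_J(\hat z)w_n\to-\nabla^2g_J(\hat z)[h]^2 .$$
Pass to a subsequence along which each $a_i^n$ converges in $[0,\infty]$. Let $J_\infty$ be the set of indices with infinite limit. Let $\alpha\in\mathbb R^J_+$ consist of the finite limits, with zeros on $J_\infty$.

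The vector $-\nabla^2g_J(\hat z)[h]^2-\alpha$ lies in the closure of the cone
$$\operatorname{range}\nabla g_J(\hat z)+\{b\in\mathbb R^J_+\mid b_i=0\text{ for }i\notin J_\infty\}.$$
This cone is polyhedral, hence closed. So there is $w$ satisfying (Q1) with $a_i\le\lim_na_i^n$ for all $i\in J$.

Suppose that (Q2) fails for this $w$ and some $v$. Since $M(h)$ is weak\* compact, for $\theta<1$ close to $1$ the vector $d=\theta(v-u)$ satisfies
$$\max_{(\xi,\lambda)\in M(h)}\big(\Theta_{\xi\lambda}(h,d)-\langle\lambda,a\rangle\big)<0.$$
It also satisfies
$$Ad\in-C,\qquad G_id\le0\ \ (i\in J),\qquad\nabla g_i(\hat z)h+G_id<0\ \ (i\in I\setminus J).$$
By Lemma 3.1, which also covers the case $M(h)=\emptyset$, there is $d'$ with
$$\sigma(Ad'+R^f(h,d))<0,\qquad G_id'+R_i^g(h,d)<a_i\quad(i\in J).$$

Put $y_n=x_n+t_nd+\frac12t_n^2d'$. For $i\in J$, (12) gives
$$g_i(p_n,y_n)=t_nG_id+\tfrac12t_n^2\big(G_id'+R^g_i(h,d)-a_i^n\big)+o(t_n^2)<0.$$
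The constraints with $i\in I\setminus J$ hold by a first-order expansion, and the remaining ones hold by continuity. Thus $y_n\in K(p_n)$. By (12) and sublinearity of $\sigma$,
$$\sigma(f(x_n,y_n,p_n))\le\tfrac12t_n^2\,\sigma(Ad'+R^f(h,d))+o(t_n^2)\le-\varepsilon t_n^2$$
for some $\varepsilon>0$. In particular $y_n\ne x_n$. Since $\|y_n-x_n\|=O(t_n)$, this contradicts $\psi(z_n)=o(t_n)$. □

**Proposition 3.3.** *Assume (E). Suppose either that the problem is convex and $h\in\mathcal Q$, or that (N) holds and $h\in\mathcal Q\cap\mathcal L$. Then for every $t_n\downarrow0$ there are $z_n'$ such that $(t_n,z_n')$ has direction $h$ and $\psi(z_n')=o(t_n)$.*

**Proof.** Take $w$ and $a$ from Definition 3.2. By (F2) there are points $z_n=\hat z+t_nh+\frac12t_n^2w+o(t_n^2)$ in $\operatorname{gph}K$. They satisfy
$$\langle\lambda,g(z_n)\rangle=-\tfrac12t_n^2\langle\lambda,a\rangle+o(t_n^2),\qquad(\xi,\lambda)\in M(h).\tag{15}$$

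*Step 1: localization.* Suppose first that (N) holds. We claim that no subsequence admits $y_n\in K(p_n)$ with
$$\sigma(f(x_n,y_n,p_n))\le0,\qquad s_n:=\|y_n-x_n\|\to0,\qquad s_n/t_n\to\infty.\tag{16}$$
Otherwise we may assume that $(y_n-x_n)/s_n\to d$, and $d$ is critical at $\hat x$. For any $(\xi,\lambda)\in M(h)$, relations (7), (14) and (15) give
$$0\ge\tfrac12s_n^2\nabla^2_{yy}L_{\xi\lambda}[d]^2+o(s_n^2),$$
contrary to (N). The same computation, with $\hat z$ in place of $z_n$, shows that $\hat x$ is isolated in $\Omega$.

Choose $\eta>0$ so that $\hat x$ is the only contact point within distance $\eta$ of $\hat x$, and put $\eta_n=\eta$. In the convex case put $\eta_n=t_n$ instead. In both cases define
$$Y_n=\{y\in K(p_n)\mid\|y-x_n\|\le\eta_n\},\qquad\gamma_n=-\min_{y\in Y_n}\sigma(f(x_n,y,p_n))\ge0 .$$

*Step 2: $\gamma_n=o(t_n^2)$.* Otherwise, along a subsequence, there are $y_n\in Y_n$ with $\sigma(f(x_n,y_n,p_n))\le-\varepsilon t_n^2$, where $\varepsilon>0$. The vectors $(y_n-x_n)/t_n$ are bounded. In the convex case this is immediate. Under (N), all cluster points of $y_n$ lie in $\Omega$, so $y_n\to\hat x$, and (16) has been excluded.

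We may therefore assume that $(y_n-\hat x)/t_n\to v$. Then $v\in DK(\hat z)(q)$, and $A(v-u)\in-C$ by (12). Choose $(\xi,\lambda)$ from (Q2). By (7) and (13)–(15),
$$-\varepsilon t_n^2\ge\tfrac12t_n^2\big(\Theta_{\xi\lambda}(h,v-u)-\langle\lambda,a\rangle\big)+o(t_n^2)\ge o(t_n^2),$$
a contradiction.

*Step 3: correction of $x_n$.* We use Ekeland's device [5]. Put $\beta_n=\sqrt{\gamma_n}+t_n^2=o(t_n)$, and let $x_n'$ minimize
$$\sigma(f(x_n,y,p_n))+\beta_n\|y-x_n\|$$
over $y\in Y_n$. Comparison with $y=x_n$ gives $\beta_n\|x_n'-x_n\|\le\gamma_n$, so $\|x_n'-x_n\|\le\beta_n$. By minimality and sublinearity,
$$\sigma\big(f(x_n,y,p_n)-f(x_n,x_n',p_n)\big)\ge-\beta_n\|y-x_n'\|,\qquad y\in Y_n.$$
The derivative $\nabla^2_{xy}f$ is bounded on bounded sets. Hence the argument of $\sigma$ differs from
$$f(x_n',y,p_n)-f(x_n',x_n',p_n)=f(x_n',y,p_n)$$
by $O(\|x_n'-x_n\|\,\|y-x_n'\|)$, uniformly for $y\in Y_n$. So there is a constant $\kappa$ with
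$$\sigma(f(x_n',y,p_n))\ge-\kappa\beta_n\|y-x_n'\|,\qquad y\in Y_n.\tag{17}$$
Put $z_n'=(p_n,x_n')$. Then $(t_n,z_n')$ has direction $h$.

*Step 4: points outside $Y_n$.* In the convex case, $Y_n$ contains a neighborhood of $x_n'$ in the convex set $K(p_n)$, since $\beta_n<t_n$. The function $\sigma(f(x_n',\cdot,p_n))$ is convex and vanishes at $x_n'$. Therefore (17) extends to all of $K(p_n)$, and $\psi(z_n')\le\kappa\beta_n$.

Under (N), every $y\in K(p_n)\setminus Y_n$ satisfies $\|y-x_n'\|\ge\eta/2$. Hence
$$\psi(z_n')\le\max\{\kappa\beta_n,\ 2\varphi(z_n')/\eta\},$$
which is $o(t_n)$ by Proposition 3.1(b). □

The next proposition connects $\psi$ and $S$ with Theorem 2.2. For nonconvex problems it uses one more pointwise condition.

**(R3)** $\nabla^2_{yy}L_{\xi\lambda}[d]^2>0$ for all $(\xi,\lambda)\in M$ and $d\in D(\lambda)\setminus\{0\}$.

**Proposition 3.4.** *Assume (E).*

(a) *$r(z)\le\psi(z)$ for $z\in\operatorname{gph}K$ near $\hat z$. In particular, $\hat z\in\Sigma$.*

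(b) *If the problem is convex, then $\Sigma\subset\operatorname{gph}S$.*

(c) *If (R3) holds, there are no sequences $z_n\to\hat z$ in $\Sigma$ and $y_n\to\hat x$ with $y_n\in K(p_n)$ and $\sigma(f(x_n,y_n,p_n))<0$.*

**Proof.** (a) Let $r(z)>0$, and take the unit vector $d$ from (4). For small $\varepsilon>0$, we have $x+s(d+\varepsilon d^\circ)\in K(p)$ for all small $s>0$. Letting $s\downarrow0$ and then $\varepsilon\downarrow0$ gives $\psi(z)\ge-\sigma(F(z)d)\ge r(z)$.

(b) Let $H(z,\xi,\lambda)=0$ with $\xi\in B$ and $\lambda\in N(z)$. The convex function $L_{\xi\lambda}(x,\cdot,p)$ and its gradient vanish at $x$. So it is nonnegative, and (7) gives $x\in S(p)$.

(c) Suppose that such sequences exist. Choose $(\xi_n,\lambda_n)\in B\times N(z_n)$ with $H(z_n,\xi_n,\lambda_n)=0$, and put $s_n=\|y_n-x_n\|>0$. By (3) we may assume that $(\xi_n,\lambda_n)\to(\xi,\lambda)\in M$ and $(y_n-x_n)/s_n\to d$.

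By (11), $Ad\in-C$. If $\lambda_i>0$, then $g_i(z_n)=0\ge g_i(p_n,y_n)$, so $G_id\le0$. All terms of the sum $\langle\xi,Ad\rangle+\sum_i\lambda_iG_id=0$ are thus nonpositive, and so $d\in D(\lambda)$. Now (7) and (11) give
$$0>L_{\xi_n\lambda_n}(x_n,y_n,p_n)=\tfrac12s_n^2\nabla^2_{yy}L_{\xi\lambda}[d]^2+o(s_n^2),$$
contrary to (R3). □

We can now prove the main result.

**Theorem 3.2.** *Assume (E).*

(i) *Let the problem be convex. Then $S$ is proto-differentiable at $\hat z$ with*
$$DS(\hat z)(q)=\{u\mid(q,u)\in\mathcal Q\},\qquad\forall q\in\Lambda,\tag{18}$$
*if and only if $S$ is $\psi$-regular at $\hat z$. This is the case whenever (R1) or (R2) holds.*

(ii) *Let (N) hold. Then $S$ is proto-differentiable at $\hat z$ with*
$$DS(\hat z)(q)=\{u\mid(q,u)\in\mathcal Q\cap\mathcal L\},\qquad\forall q\in\Lambda,\tag{19}$$
*if and only if $S$ is $\psi$-regular at $\hat z$. This is the case if $S$ is $\varphi$-regular at $\hat z$. It is also the case if (R3) and one of (R1), (R2) hold and the set*
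$$\mathcal T_+=\{h\in\mathcal Q\cap\mathcal L\mid\ell_y(h)>0,\ \forall y\in\Omega\setminus\{\hat x\}\}$$
*is dense in $\mathcal Q\cap\mathcal L$. The density condition is automatic when $\Omega=\{\hat x\}$.*

**Proof.** (i) The equivalence follows from Theorem 2.1 and Propositions 3.2 and 3.3. Under (R1) or (R2), Theorem 2.2 and Proposition 3.4(a),(b) give
$$d(z,\operatorname{gph}S)\le d(z,\Sigma)\le\mu r(z)\le\mu\psi(z)$$
for $z\in\operatorname{gph}K$ near $\hat z$. Hence $S$ is $\psi$-regular.

(ii) Local boundedness of $K$ gives $\varphi\le\kappa\psi$ near $\hat z$. Therefore $\varphi$-regularity implies $\psi$-regularity. By the same inequality, Propositions 3.1(b), 3.2 and 3.3 verify the hypotheses of Theorem 2.1 for $\psi$ and $\mathcal Q\cap\mathcal L$. This proves the equivalence, and also the inclusion $\operatorname{gph}DS(\hat z)\subset\mathcal Q\cap\mathcal L$.

For the last sufficient condition, let $h\in\mathcal T_+$ and $t_n\downarrow0$. Propositions 3.3 and 3.4(a) and Theorem 2.2 give $z_n\in\Sigma$ such that $(t_n,z_n)$ has direction $h$. Suppose that $z_n\notin\operatorname{gph}S$ infinitely often. Along a subsequence there are then $y_n\in K(p_n)$ with $\sigma(f(x_n,y_n,p_n))<0$ and $y_n\to y$. By Proposition 3.1(a), $y\in\Omega$ and $\ell_y(h)\le0$, so $y=\hat x$. This contradicts Proposition 3.4(c).

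Thus $\mathcal T_+$ lies in the adjacent cone of $\operatorname{gph}S$. That cone is closed, so it contains $\mathcal Q\cap\mathcal L$. □

The density condition is modeled on the comparison of strict and nonstrict linearization cones in generalized semi-infinite programming; see [18].

**Remark 3.3.** The quadratic condition cannot be omitted. Assume (E), (R1), $\Omega=\{\hat x\}$ and $\dim X\ge\dim Z+|I|$. We show that (1) is then always false.

Since $M\ne\emptyset$, the operator $(A,G_I)$ is not onto. By the dimension assumption, some $d\ne0$ satisfies $Ad=0$ and $G_Id=0$. Put $h=(0,d)$. Then $\ell_{\hat x}(h)=0$ by (9), so $d$ belongs to the right-hand side of (1) for $q=0$. On the other hand, for small $\theta>0$ and $v=(1-\theta)d$,
$$\Theta_{\xi\lambda}(h,v-d)=-2\theta\langle d,\nabla_xH(\hat z,\xi,\lambda)d\rangle+\theta^2\nabla^2_{yy}L_{\xi\lambda}[d]^2<0$$
uniformly on $M$. So (13) fails for every $a\ge0$, and $d\notin DS(\hat z)(0)$ by Proposition 3.2.

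For instance, consider the unconstrained minimization of at most $\dim X$ objectives of class C² with positive definite Hessians. Formula (1) fails at every weakly efficient point, whereas Theorem 3.2(i) applies at every such point.

We next show that no regularity assumption is needed for almost all convex problems, in the spirit of [17]. Let $Z=\mathbb R^m$. Let $\Pi$ be the finite dimensional space of pairs $\pi=(P,b)$ of affine mappings on $\Lambda\times X$, where $P$ takes values in the linear operators $X\to Z$ and $b$ takes values in $\mathbb R^l$. Put
$$f_\pi(x,y,p)=f(x,y,p)+P(p,x)(y-x),\qquad g_\pi=g+b.$$
Objects associated with these data carry the subscript $\pi$.

**Theorem 3.3.** *Let $Z=\mathbb R^m$, let $K$ have the form (2), let $f$ and $g$ be C³ with $f(x,x,p)\equiv0$, and let the problem be convex. Then almost every $\pi\in\Pi$ has the following property. At every $(p,x)\in\operatorname{gph}S_\pi$ such that $g_\pi(p,y)<0$ for some $y$, the mapping $S_\pi$ is proto-differentiable, and its derivative is given by (18) for the data $f_\pi,g_\pi$.*

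**Proof.** The perturbations preserve convexity and the identity $f(x,x,p)=0$, and Slater's condition implies MFCQ. By Theorem 3.2(i), it suffices to show that for almost every $\pi$ condition (R2) holds at all points of $\operatorname{gph}K_\pi$.

We use the following observation. Let $\tau$ range over a $j$-dimensional product of affine spaces and spheres. For each $\tau$, consider a linear system for $\pi$ of rank at least $j+1$, whose coefficients and right-hand side are locally Lipschitz in $\tau$. Then the set of $\pi$ solving the system for some $\tau$ is null.

Indeed, where a fixed minor of order $j+1$ is nonzero, Cramer's rule expresses $\pi$ as a locally Lipschitz function of $\tau$ and the other $\dim\Pi-j-1$ coordinates. So the set is covered by countably many Lipschitz images of subsets of $\mathbb R^{\dim\Pi-1}$.

Put $k=\dim(\Lambda\times X)$ and fix an active set $I$. For fixed $z$, the quantities $b(z)$, $\nabla b$, $P(z)$, $\nabla P$ are independent linear coordinates on $\Pi$.

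If the active gradients at $z$ are dependent, then $g_{\pi,I}(z)=0$ and $\nabla g_{\pi,I}(z)^*\nu=0$ for some unit vector $\nu\in\mathbb R^I$. This system has rank $|I|+k$, while $(z,\nu)$ has dimension $k+|I|-1$. So it is solvable only for a null set of $\pi$.

Suppose that the second part of (R2) fails at $z$ for $(\xi,\lambda)$ and a unit vector $d$. Let $J\subset I$ be the support of $\lambda$. Then there are $c\in-C$ and $\nu\in\mathbb R^I$ with
$$\begin{aligned}&g_{\pi,I}(z)=0,\\&G_{\pi,J}(z)d=0,\\&H_\pi(z,\xi,\lambda)=0,\quad F_\pi(z)d=c,\\&\nabla_zH_\pi(z,\xi,\lambda)^*d=\nabla g_{\pi,I}(z)^*\nu.\end{aligned}\tag{20}$$
This system is block triangular in $b(z)$, $\nabla b$, $P(z)$, $\nabla P$. Since $\xi\ne0$ and $d\ne0$, the diagonal blocks have ranks $|I|$, $|J|$, $m+\dim X-1$ and $k$.

By (20), $\langle\xi,c\rangle=0$. Hence $c$ is normal to $B$ at $\xi$. Let $c'$ be the orthogonal projection of $c$ onto $e^\perp$, and put $\omega=\xi+c'$. Then $\xi$ is the metric projection of $\omega$ onto $B$, and
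$$c'=\omega-\xi,\qquad c=c'-\langle\xi,c'\rangle e.$$
So, for any cone $C$, the pair $(\xi,c)$ is a locally Lipschitz function of a point $\omega$ of the hyperplane $\langle\omega,e\rangle=1$.

The parameter $\tau=(z,\omega,\lambda_J,d,\nu)$ has dimension
$$k+(m-1)+|J|+(\dim X-1)+|I|,$$
which is one less than the sum of the four ranks. The data of (20) are locally Lipschitz in $\tau$, because $f$ and $g$ are C³. The observation applies, and there are only finitely many pairs $J\subset I$. □

We close with three examples. The first has a nonpolyhedral cone and a continuum of multipliers.

**Example 3.1.** Let $K(p)=X=\mathbb R^2$, $\Lambda=\mathbb R$, $C=\{(c',c_3)\in\mathbb R^2\times\mathbb R\mid\|c'\|\le c_3\}$, $e=(0,0,1)$, $\hat z=0$ and
$$f(x,y,p)=\big(-p(y-x),\ \tfrac12\|y\|^2-\tfrac12\|x\|^2\big).$$
The problem is convex, and every $\xi=(\omega,1)$ with $\|\omega\|\le1$ is a multiplier. Since $H=x-p\omega$, condition (R1) holds.

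Condition (Q2) asks that for each $v$ some such $\omega$ satisfy $\|v-q\omega\|\ge\|u-q\omega\|$. Thus (18) gives $DS(0)(q)=\{u\mid\|u\|\le|q|\}$, in agreement with $S(p)=\{x\mid\|x\|\le|p|\}$. The right-hand side of (1) is all of $\mathbb R^2$.

The second example shows that, without convexity, (19) cannot be obtained by differentiating the stationarity system.

**Example 3.2.** Let $K(p)=[0,1]^2$, $\Lambda=\mathbb R$, $C=\mathbb R^2_+$, $e=(1,1)$, $\hat z=0$ and
$$f(x,y,p)=\big(y_1-x_1,\ y_2-x_2+(x_1-y_1)(x_1+y_1-p)\big).$$
The only contact point is $0$, and it is sharp. A direct computation gives
$$S(p)=\{x\in[0,1]^2\mid x_1=0\}\cup\{x\in[0,1]^2\mid x_2=0,\ x_1\ge p\}.$$

We compute $\mathcal Q$ with $w=0$. Let $u\ge0$. If $u_1u_2>0$, then $M(h)=\emptyset$. If $u_1=0$, then $\xi=(1,0)$ satisfies (10). If $u_1>0=u_2$, then necessarily $\xi=(0,1)$, and (Q2) reads
$$(u_1-v_1)(u_1+v_1-q)\ge0,\qquad\forall v_1\in[0,u_1],$$
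that is, $u_1\ge q$. So (19) is exact.

On this last branch, (1) allows every $u_1>0$, and the tangent cone to $\Sigma$ allows every $u_1\ge q/2$. By Theorems 3.1 and 3.2, $S$ is $\psi$-regular but not $\varphi$-regular at $0$.

The third example shows that the condition on contact points in Theorem 3.1 cannot be deleted, even for $C^\infty$ data with a Lipschitz error bound.

**Example 3.3.** Let $K(p)=[-1,1]$, $\Lambda=\mathbb R$, $C=\mathbb R^2_+$, $e=(1,1)$ and $\hat z=0$. Put $\alpha(y)=\exp(-1/y^2)$ and $\beta(s)=s(2+\sin\ln s)$, with $\alpha(0)=\beta(0)=0$. Let
$$f(x,y,p)=\big(x-p+\alpha(y),\ x+p-\beta(\alpha(y))\big).$$
Then $f$ is $C^\infty$. Near $0$ we have $x+\varphi(p,x)\in S(p)$, so $d(x,S(p))\le\varphi(p,x)$.

The function $\beta$ is increasing. Hence a point $(p,x)$ near $0$ with $p>x$ lies in $\operatorname{gph}S$ exactly when $p+x\ge\beta(p-x)$. The direction $(1,0)$ is therefore attained along sequences $t_n\downarrow0$ with $\sin\ln t_n=-1$, but not along those with $\sin\ln t_n=1$. Thus $S$ is not proto-differentiable at $0$.
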